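# Beyond Greedy Imitation: Stochastic Submodular Maximization in a Single Episode

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent has $T$ draws to spend on $K$ random sources and is paid a monotone submodular function of everything it draws. It knows neither the function nor the distributions, sees only the gain from each draw, and cannot restart. We determine how much of the optimum it can secure.

Let $\mathrm{OPT}$ be the value of the best allocation of the budget. The best possible guarantee is
$$(1-1/e)\,\mathrm{OPT}+\Theta\big(\mathrm{OPT}/\sqrt K\big)-\Theta\big(K^{2/3}\mathrm{OPT}^{1/3}\big).$$
Consequently, the minimax $(1-1/e)$-regret is $\Theta(\min\{T,\,K^{2/3}T^{1/3},\,K^{5/4}\})$. This is below the customary $\sqrt{KT}$ rate and is bounded in the horizon. The optimal asymptotic ratio is $1-1/e+\Theta(K^{-1/2})$. The ratio has the same form against the optimal adaptive policy, and also when the agent knows the function, sees every outcome and has unlimited computation. The analysis runs the learner and its comparator on one realization matrix and tracks how many of the comparator's entries the learner has already used.

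## 1. Introduction

Many learning systems get only one run. An advertiser launches a product once and must find out during the campaign which influencers reach new customers. A team assembling a data set spends its budget once and must find out along the way which suppliers add diversity. In both cases, each draw permanently lowers the value of later draws, including those from other sources.

We consider the general form of this problem. There are $K$ sources with unknown distributions, a budget of $T$ draws, and an unknown monotone submodular utility. When the instance is known, the greedy policy earns a $1-1/e$ fraction of the optimum (Asadpour and Nazerzadeh 2016, Golovin and Krause 2011). We ask what fraction can be guaranteed when the instance must be learned during the only episode, and what additive price is paid for learning.

Existing results either let the learner restart or rely on special structure, such as disjoint sources or a parametric model. To our knowledge, both questions were open for general submodular utilities.

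Our starting point is the sample-path analysis of Wang, Xu and Truong (2019). They index randomness by how often each random object has been observed, and they bound the optimum by a hybrid that follows the learner first and the comparator afterwards. We use this construction quantitatively. In our setting the hybrid gets shorter whenever the learner consumes an entry that the comparator also uses. We design a learner for which this shortening pays for most of its mistakes.

Let $F_T$ be the learner's final utility. We prove that
$$\mathbb E F_T\ \ge\ \Big(1-\frac1e+\frac{c}{\sqrt K}\Big)\mathrm{OPT}-C\,K^{2/3}\mathrm{OPT}^{1/3},$$
and that both correction terms are optimal up to absolute constants. The learner does a constant amount of arithmetic per draw. We also show that the limit $1-1/e$ for large $K$ is an information-theoretic barrier, even when the utility is known.

The sharp additive term is proved against the best allocation. Against the optimal adaptive policy we obtain the sharp order of the ratio, but the regret for large $T$ is located only between $K^{5/4}$ and $K^{3/2}\log K$. Our constants are chosen for the proof and are not meant for practice.

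## 2. Problem Formulation

Let $\mathcal X$ be a countable set of outcomes. The utility $f$ is defined on finite multisets of outcomes, with $f(\emptyset)=0$. Write $f(B\mid A)=f(A+B)-f(A)$, where $+$ is the multiset sum. We assume that
$$0\le f(x\mid A')\le f(x\mid A)\le 1\qquad\text{for all }x\in\mathcal X\text{ and }A\subseteq A'.$$
Every monotone submodular set function with singleton values at most one is an example.

There are $K\ge2$ sources, and source $i$ has distribution $\nu_i$ on $\mathcal X$. In each of $T$ rounds the learner picks a source. An independent outcome from that source is added to the learner's multiset, and the learner observes the increase in $f$. It knows only $K$ and $T$.

### 2.1 Limitations of existing models

Most work on submodular bandits is episodic (Streeter and Golovin 2008, Gabillon et al. 2013, Tajdini et al. 2023). A new solution is built in each episode, so exploration leaves no trace in later ones. These bounds say nothing about a single episode.

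Bubeck et al. (2013) study a single episode in which the utility counts distinct items. They prove regret $O(\sqrt{KT\log T})$ against the full optimum, assuming that the sources have disjoint supports. The analysis of influencer marketing by Lagrée et al. (2017) makes the same assumption. In rested rotting bandits (Seznec et al. 2019), pulling one arm likewise leaves the others unchanged. A greedy rule is optimal in such models, and this fails once the sources interact.

Chen et al. (2017) allow interactions but assume that the marginal gains have bounded norm in a known kernel space. Wang et al. (2019) treat a subcritical independent cascade model with linearly parametrized edge probabilities. Their additive loss relative to a constant fraction of the optimum is $\tilde O(\sqrt T)$. Their dynamics depend on the order of the actions, so their model and ours are incomparable.

### 2.2 Beyond greedy imitation

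The usual analysis bounds the learner's shortfall from the greedy choice in each round and adds up the shortfalls. When $f$ is additive, this sum is ordinary bandit regret, which is $\Omega(\sqrt{KT})$ for $T\ge K$ (Auer et al. 2002). Such an analysis cannot give our bounds.

We keep a term that it discards. If the learner has already drawn part of the optimal solution, then the remaining part is shorter, and it must be more valuable per draw. This effect is familiar in offline optimization (Conforti and Cornuéjols 1984, Feldman et al. 2011). It is useful here because a small chance of staying with a good source for a long time produces a large expected overlap, even when the learner usually fails to identify that source.

### 2.3 Notation and definitions

The letters $c$ and $C$ denote positive absolute constants, and $x^+=\max\{x,0\}$.

**Realization matrix $X$:** The entry $X_{ij}$ is the outcome of the $j$th draw from source $i$. For $y\in\mathbb N^K$, the multiset $X[y]$ consists of the first $y_i$ entries of each row $i$. We write $|y|=\sum_i y_i$.

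**Benchmarks:** The values of the best allocation and of the prophet are
$$\mathrm{OPT}=\max_{|y|=T}\mathbb E f(X[y]),\qquad \mathrm{OPT}^{\rm pr}=\mathbb E\max_{|y|=T}f(X[y]).$$
The value of the optimal adaptive policy that knows the instance lies between them.

**Regret and ratio:** Define
$$\mathcal R_\alpha(K,T)=\inf_{\text{learners}}\ \sup_{\text{instances}}\big(\alpha\,\mathrm{OPT}-\mathbb E F_T\big).$$
Let $\alpha_K$ be the supremum of all $\alpha$ for which $\mathcal R_\alpha(K,T)=o(T)$ as $T\to\infty$.

**Pools:** Fix an allocation $y$ that attains $\mathrm{OPT}$. The *pool* of source $i$ is the multiset of the first $y_i$ entries of row $i$. Put $V=f(X[y])$. Then $V\le T$ is determined by the pools, and $\mathbb EV=\mathrm{OPT}$. The learner does not know the pools.

**Probes:** A *probe with rate $\theta$ and tolerance $h$* draws repeatedly from one source. It stops at the first $j$ for which its first $j$ draws have gained less than $\theta j-h$ in total, or when the budget runs out.

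## 3. Sample-Path Properties

We first link the comparator's value to the parts of the pools that are still undrawn. We then link the value of such a part to the chance that a probe draws all of it.

### 3.1 The hybrid solution

Suppose that the learner holds the multiset $S$. Let $Y_i$ be the undrawn part of pool $i$, and put $m_i=|Y_i|$ and $W_i=f(Y_i\mid S)$.

**Lemma 1.** *For every realization matrix, $0\le W_i\le V$ and $\sum_iW_i\ge V-f(S)$. Conditional on the pools, the outcomes drawn so far and the learner's past coins, the entries of $Y_i$ appear in row $i$ in uniformly random order.*

*Proof.* The hybrid $S+\sum_iY_i$ contains $X[y]$. Hence
$$V\le f\Big(S+\sum_iY_i\Big)\le f(S)+\sum_iW_i .$$
Also $W_i\le f(Y_i)\le V$. Given the pools, their orderings are uniform and independent of each other and of the rest of the matrix. The learner's past depends only on its coins and on the entries that it has drawn. ∎

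### 3.2 A ballot inequality for submodular gains

Suppose that $m_i\ge1$. A probe of source $i$ *clears the pool* if the next $m_i-1$ entries of the row do not trigger its stopping rule. Such a probe draws all of $Y_i$ unless the budget runs out first.

The next lemma is related to the ballot theorems of Takács (1967). Its proof combines the greedy vector of Edmonds (1970) with the moment argument of Kingman (1962).

**Lemma 2.** *Condition as in Lemma 1. Write $m=m_i\ge1$ and $W=W_i$, and suppose that $W>\theta m$.*

*(i) A probe with rate $\theta$ and tolerance $1$ clears the pool with probability at least $1-\theta m/W$.*

*(ii) A probe with rate $\theta$ and tolerance $h$ fails to clear the pool with probability at most $W/\big(2h(W-\theta m)\big)$.*

*Proof.* List $Y_i$ in a fixed order $e_1,\dots,e_m$, and set $x_j=f(e_j\mid S+e_1+\dots+e_{j-1})\in[0,1]$. Then $\sum_jx_j=W$. By diminishing returns, adding any subcollection of these entries to $S$ gains at least the sum of their $x_j$.

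Let $\pi$ be the uniformly random order in which the entries arrive. Put $\xi_j=x_{\pi(j)}-\theta$ and
$$Q=\max_{0\le l\le m-1}\Big(-\sum_{j=1}^{l}\xi_j\Big),\qquad Q'=\max_{0\le l\le m-1}\Big(-\sum_{j=2}^{l+1}\xi_j\Big).$$
The probe clears the pool whenever $Q$ is at most its tolerance. We use three facts.

- $Q$ and $Q'$ have the same distribution.
- $Q=(Q'-\xi_1)^+$. Indeed, $\sum_j\xi_j>0$, so allowing $l=m$ does not change $Q$.
- The conditional law of $Q'$ given $\pi(1)=j$ is stochastically nondecreasing in $x_j$. Exchanging the first entry for a larger one replaces a later entry by a smaller one.

Let $\bar x=W/m$. The first two facts give $\mathbb E\xi_1=\mathbb E(\xi_1-Q')^+$. The third fact and Chebyshev's association inequality then give
$$\bar x-\theta=\mathbb E(\xi_1-Q')^+\le\mathbb E\big[x_{\pi(1)}\mathbf 1\{Q'\le1\}\big]\le\bar x\,\mathbb P(Q'\le1).$$
This proves (i).

For (ii), the inequality $\mathbb EQ^2\le\mathbb E(Q'-\xi_1)^2$ yields $2\mathbb E[Q'\xi_1]\le\mathbb E\xi_1^2$. By association, $\mathbb E[Q'\xi_1]\ge(\bar x-\theta)\mathbb EQ'$. Moreover, $\mathbb E\xi_1^2\le\bar x-2\theta\bar x+\theta^2\le\bar x$. Thus $\mathbb EQ\le \bar x/\big(2(\bar x-\theta)\big)$, and Markov's inequality applies. ∎

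### 3.3 The value of adaptivity

**Lemma 3.** *For $0<\varepsilon\le1$,*
$$\mathrm{OPT}^{\rm pr}\le(1+\varepsilon)^2\,\mathrm{OPT}+\frac K\varepsilon\ln\frac{3e}\varepsilon .$$

*Proof.* Round each coordinate of an allocation up to a multiple of $\lceil\varepsilon T/K\rceil$. The resulting vectors $n$ satisfy $T\le|n|\le(1+\varepsilon)T$, and there are at most $(3e/\varepsilon)^K$ of them.

By the greedy-vector bound used in Lemma 2, a uniformly random set of $T$ entries of $X[n]$ retains at least a fraction $T/|n|$ of its value in expectation. Any fixed set of $T$ positions has expected value at most $\mathrm{OPT}$. Hence $\mathbb Ef(X[n])\le(1+\varepsilon)\mathrm{OPT}$.

We use the following theorem of Boucheron et al. (2000). Let $Z\ge0$ be a function of independent variables. Suppose that there are functions $Z_j$, not depending on the $j$th variable, with $0\le Z-Z_j\le1$ and $\sum_j(Z-Z_j)\le Z$. Then $\mathbb Ee^{\lambda Z}\le\exp\big((e^\lambda-1)\mathbb EZ\big)$ for $\lambda\ge0$.

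The hypotheses hold for $Z=f(X[n])$, with $Z_j$ obtained by deleting one entry. Take $\lambda=\varepsilon$. The lemma follows from $\mathbb E\max_n f(X[n])\le\varepsilon^{-1}\ln\sum_n\mathbb Ee^{\varepsilon f(X[n])}$ and $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$. ∎

## 4. Online Learning Algorithm and Regret Analysis

Our learner probes uniformly random sources against a falling threshold. Falling thresholds are standard in offline submodular maximization (Badanidiyuru and Vondrák 2014), and keeping an arm until it disappoints is a classical bandit rule (Berry et al. 1997). Here the threshold falls more slowly near the end of the episode, because overlap acquired late has little time to pay off.

We measure time as the fraction of the budget that has been used.

**Algorithm 1.** Set $a=10^{-7}$, $\delta=a/\sqrt K$ and $\Theta_0=2T$. For $k=1,2,\dots$, while budget remains:

1. Let $t_k$ be the current time, and let $s_k=1-t_k$.
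2. Set $\Theta_k=\Theta_{k-1}e^{-\beta_k}$, where
$$\beta_k=\min\Big\{\frac14,\ \frac{a s_k^2}{K}+\frac{500}{K^{1/3}\Theta_{k-1}^{2/3}}\Big\}.$$
3. Choose a uniformly random source and, independently, a type from the table below.
4. Probe that source with rate $\Theta_k'/T$ and tolerance $h_k$.

| Type | Probability | $\Theta'_k$ | $h_k$ |
|---|---|---|---|
| demanding | $1/3$ | $2\Theta_k$ | $1$ |
| patient | $\delta$ if $t_k<1/2$, otherwise $0$ | $(1-\delta)\Theta_k$ | $2/\delta$ |
| ordinary | the remainder | $\Theta_k$ | $1$ |

Ordinary probes create overlap with the pools. Demanding probes profit from sources that are far above the threshold. Patient probes produce the gain of order $1/\sqrt K$.

### 4.1 Regret analysis

#### Assumptions

We condition on the pools, so that $V$ is a constant. Until the proof of Theorem 1, we assume that $V>0$ and
$$\sigma:=5\cdot10^4\,(K/V)^{1/3}\le1 .$$
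The other case will be immediate.

#### Nomenclature

| Notation | Meaning |
|---|---|
| $u_k=t_{k+1}-t_k$ | duration of probe $k$ |
| $D_k$ | the gap $V-f(S)$ at time $t_k$ |
| $\omega(t)$ | number of pool entries drawn by time $t$, divided by $T$ and linearly interpolated |
| $R_k=\min\{\Theta_k,2V\}$ | truncated threshold |
| $\rho_k=\min\{\Theta'_k,4V\}$ | nominal gain per unit time of probe $k$ |
| $J_k=5h_k\rho_k/\Theta'_k$ | allowance for the shortfall of probe $k$ |
| $\gamma=\delta/16$ | target advantage in the first half |
| $\mathcal H_k$ | pools, outcomes and coins before step 3 of probe $k$ |

Probe $k$ does not stop before its last draw, and its rate is at most $4$. It therefore gains at least $\Theta'_ku_k-5h_k$. Its gain is nonnegative and $\rho_k/\Theta'_k\le1$, so
$$D_{k+1}\le D_k-\rho_ku_k+J_k. \tag{1}$$

Call probe $k$ *active* if, for every $l\le k$,
$$D_l>V/4+\sum_{j<l}J_j\qquad\text{and}\qquad\Theta_l\ge V/8. \tag{2}$$
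This event is determined by $\mathcal H_k$, and probe 1 is active. Let $N$ be the number of active probes, and let $t_*=t_{N+1}$ be the time at which the last one ends. Sums over $k$ range over active probes.

For $t\in[t_k,t_{k+1})$ and $k\le N$, define the nominal gap and the *margin* by
$$D(t)=D_k-\rho_k(t-t_k),\qquad M(t)=D(t)-R_k+\frac{V\omega(t)}{16}+\gamma V\,\mathbf 1\{t<1/2\}.$$
Write $M_k=M(t_k)$ and $I=\int_0^{t_*}|M(t)|\,dt$. A positive margin indicates that the threshold is too low.

On active probes we have $R_k\ge V/8$, $7V/64\le\rho_k\le4V$ and $0\le\omega'\le1$. It follows that
$$-6V\le M\le V,\qquad -4V\le M'\le -V/32\ \text{ within probes}, \tag{3}$$
apart from one downward jump at $t=1/2$. Also $M_1<0$, because $\Theta_1\ge1.5\,T$. Whenever $M_k>0$, we have $R_k=\Theta_k<2V$.

Finally, we define the *credit* $\chi_k\in[0,1]$ of an active probe of source $i$. It is zero unless $M_k>0$, $m_i\ge1$ and the probe clears the pool. In that case, with $m_i$ and $W_i$ evaluated at time $t_k$,
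$$\chi_k=\begin{cases}m_i/T&\text{for an ordinary or patient probe,}\\ W_i/(4V)&\text{for a demanding probe.}\end{cases}$$
Put $\Gamma=\sum_k s_k^2\chi_k$.

#### Auxiliary lemmas

We need three lemmas. Lemma 4 shows that a positive margin produces credit. Lemma 5 converts credit into utility on every sample path. Lemma 6 bounds the cost of all the probes.

**Lemma 4.** *Every active probe has $u_k\ge\min\{\chi_k,s_k\}$, and $\sum_k\chi_k\le2$. Moreover,*
$$\mathbb E\sum_k s_k^2M_k^+\le24KV\,\mathbb E\Gamma,\qquad\mathbb E\sum_kM_k^+\le48KV. \tag{4}$$

*Proof.* The first claim is clear for ordinary and patient probes. A demanding probe with positive credit either exhausts the budget or stops after gaining at least $W_i$. In the second case $2\Theta_ku_k>W_i$, so $u_k\ge\chi_k$. Thus every probe except the final one has $u_k\ge\chi_k$, and $\sum_k\chi_k\le2$.

For (4), it suffices to prove that
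$$\mathbb E[\chi_k\mid\mathcal H_k]\ge M_k/(24KV) \tag{5}$$
whenever probe $k$ is active and $M_k>0$. Write $\Theta=\Theta_k\in[V/8,2V]$, $\omega=\omega(t_k)$, $\ell_i=m_i/T$ and $E_i=(W_i-\Theta\ell_i)^+$. Note that $\sum_i\ell_i=1-\omega$.

If $\Theta\ell_i<W_i\le4\Theta\ell_i$, then by Lemma 2(i) an ordinary probe of $i$ has expected credit at least $\ell_iE_i/W_i\ge E_i/(8V)$. If $W_i>4\Theta\ell_i$, a demanding probe clears the pool with probability at least $1/2$, so its expected credit is at least $E_i/(8V)$. Each type has probability at least $1/3$. Together they contribute at least $\sum_iE_i/(24KV)$ to the left side of (5).

If $t_k\ge1/2$, Lemma 1 gives $\sum_iE_i\ge D_k-\Theta(1-\omega)\ge M_k$, as required.

Now let $t_k<1/2$. Let $z$ be the sum of $\ell_i$ over the sources with $W_i\ge(1-\delta/2)\Theta\ell_i>0$. For such a source, $W_i-(1-\delta)\Theta\ell_i\ge\delta W_i/2$. By Lemma 2(ii), a patient probe clears its pool with probability at least $1/2$. Patient probes therefore contribute at least $\delta z/(2K)$. Lemma 1 gives
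$$D_k\le\sum_iE_i+(1-\delta/2)\,\Theta\,(1-\omega)+\delta\Theta z/2 .$$
Hence
$$\sum_iE_i+\delta Vz\ \ge\ D_k-\Theta+\Theta\big(\delta/2+(1-\delta/2)\omega\big)\ \ge\ M_k ,$$
which proves (5). ∎

Let $P$ be the number of active patient probes with $\Theta_k\le4V$, and put
$$\Lambda=\sum_k\big(J_k+\beta_kM_k^+\big).$$

**Lemma 5.** *On every sample path,*
$$V-F_T\le\frac Ve-\frac{\gamma V}6-\frac{V\Gamma}{100}-\frac I{100}+600\big(\Lambda+\delta^2VP\big). \tag{6}$$

*Proof.* Consider the potential $(M^+)^2/V$, which starts at zero. By (3), it decreases at rate at least $M^+/16$ within probes. At time $t_k$, the margin rises by at most $J_{k-1}+2V\beta_k$, by (1) and $R_k\ge R_{k-1}e^{-\beta_k}$. The potential then rises by at most $2J_{k-1}+4\beta_kM_k^+$. Consequently,
$$\frac1{16}\int_0^{t_*}M^+\,dt+\frac{\big(M(t_*-)^+\big)^2}{V}\le4\Lambda. \tag{7}$$

Since $\Gamma\le2$ and $I\le6V$, the first four terms on the right of (6) sum to at least $V/4$. We distinguish three cases.

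*Case 1: probe $N+1$ violates the first condition in (2).* Then $V-F_T\le D_{N+1}\le V/4+\Lambda$, and (6) holds.

*Case 2: probe $N+1$ violates only the second condition.* Then $\Theta_N\le e^{1/4}V/8<V/6$. By (1), $D(t_*-)\ge D_{N+1}-J_N>V/4$. Thus $M(t_*-)\ge V/12$, and (7) gives $V\le576\Lambda$. Again (6) holds.

*Case 3: every probe is active.* Within probe $k$, the derivative of $e^{t-1}D(t)$ is $e^{t-1}(D(t)-\rho_k)$. By (1),
$$V-F_T\le\frac Ve+\sum_kJ_k+\sum_k\int_{t_k}^{t_{k+1}}e^{t-1}\Big(M-\gamma V\mathbf 1\{t<\tfrac12\}-\frac{V\omega}{16}+R_k-\rho_k\Big)dt .$$
We bound the terms of the integrand in turn.

The margin satisfies $e^{t-1}M\le2M^+-|M|/3$. By (7), it contributes at most $128\Lambda-I/3$. The term in $\gamma$ contributes at most $-\gamma V/6$.

For the overlap, use $\int_0^1\omega\,dt=\int_0^1(1-t)\,\omega'\,dt$. An ordinary or patient probe with credit $\chi_k$ has $\omega'=1$ on $[t_k,t_k+\chi_ks_k]$, so it adds at least $\chi_ks_k^2/2$ to this integral. A demanding probe has $R_k-\rho_k=-R_k\le-V/8$ and lasts at least $\chi_ks_k$. The overlap and the demanding probes together contribute at most $-V\Gamma/(32e)\le-V\Gamma/100$.

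Among the other probes, $R_k-\rho_k$ can be positive only for those counted by $P$, where it is at most $2\delta V$. By (3), the set of times in one probe at which $|M|\le x$ has length at most $64x/V$. Hence $\int_{t_k}^{t_{k+1}}|M|\,dt\ge Vu_k^2/128$, and
$$2\delta Vu_k\le\frac{Vu_k^2}{512}+512\,\delta^2V\le\frac14\int_{t_k}^{t_{k+1}}|M|\,dt+512\,\delta^2V .$$
These probes contribute at most $I/4+512\,\delta^2VP$. Adding the contributions gives (6). ∎

**Lemma 6.** *We have $\mathbb EP\le21\delta K/a$ and*
$$\mathbb E\sum_kJ_k\le\frac{CK}{\sigma}+1.3\cdot10^{-5}\,\mathbb EI .$$

*Proof.* First consider active probes with $t_k<1/2$. They have $\beta_k\ge a/(4K)$. At most $1+(4K/a)\ln64$ of them have $\Theta_k\in[V/8,8V]$. Over those with $\Theta_k>8V$, the ratios $8V/\Theta_k$ sum to at most $1+4K/a$. Hence
$$\sum_{k:\,t_k<1/2}\min\{1,8V/\Theta_k\}\le21K/a .$$
Each of these probes is patient with probability $\delta$, which gives the bound on $\mathbb EP$. Since $\mathbb E[J_k\mid\mathcal H_k]\le15\min\{1,8V/\Theta_k\}$, their expected total allowance is at most $CK$.

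Now consider active probes with $t_k\ge1/2$. They have $J_k\le5$, so it suffices to count them. By (4), the expected number with $M_k>\sigma V$ is at most $48K/\sigma$.

Each such probe has $\Theta_{k-1}\le2V$. Otherwise all earlier probes have $\rho_l\ge2(1-\delta)V$, and (1) gives $D_k\le\delta V+\sum_{l<k}J_l$, contrary to (2). This has two consequences. First, by the definition of $\sigma$,
$$\beta_k\ge\frac{a(s_k^2+\sigma^2)}K\ge\frac{a(s_k+\sigma)^2}{2K}.$$
Second, $\rho_{k-1}=\Theta'_{k-1}$. Probe $k-1$ ended by its stopping rule, so $D_k\ge D(t_k-)$. For $t_k>1/2$ we obtain
$$M_k-M(t_k-)\ \ge\ \Theta_{k-1}-\Theta_k\ \ge\ \beta_k\Theta_k\ \ge\ \frac{aV(s_k+\sigma)^2}{16K}.$$

On $[1/2,t_*)$, define
$$\Phi(t)=\frac{(\sigma V-M(t))^+}{(1-t+\sigma)^2}.$$
Then $\Phi(1/2)\le28V$. At a time $t_k>1/2$, the function $\Phi$ does not rise, and it falls by at least $aV/(16K)$ if $M_k\le\sigma V$. Within probes, (3) gives
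$$\Phi'\le\frac{6V}{(1-t+\sigma)^2}+\frac{2|M|}{\sigma^3}.$$
Since $\Phi\ge0$, the number of active probes with $t_k\ge1/2$ and $M_k\le\sigma V$ is at most
$$1+\frac{16K}{aV}\Big(28V+\frac{6V}\sigma+\frac{2I}{\sigma^3}\Big).$$
The coefficient of $I$ is $32K/(aV\sigma^3)=2.56\cdot10^{-6}$. Multiplying by $5$ completes the proof. ∎

#### Major result

The credit in (6) now pays for the positive margins, and the term in $I$ pays for the late probes.

**Theorem 1.** *On every instance, Algorithm 1 satisfies*
$$\mathbb EF_T\ge\Big(1-\frac1e+\frac c{\sqrt K}\Big)\mathrm{OPT}-C\,K^{2/3}\mathrm{OPT}^{1/3}.$$

*Proof.* Condition on the pools and suppose that $\sigma\le1$. Active probes have $\Theta_{k-1}\ge V/8$, so
$$\beta_k\le as_k^2/K+2000\,K^{-1/3}V^{-2/3}.$$
By Lemmas 4 and 6 and the values of $a$ and $\delta$,
$$\begin{aligned}
600\,\mathbb E\sum_k\beta_kM_k^+&\le14400\,aV\,\mathbb E\Gamma+CK^{2/3}V^{1/3}\le\frac{V\,\mathbb E\Gamma}{100}+CK^{2/3}V^{1/3},\\
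600\,\mathbb E\sum_kJ_k&\le\frac{\mathbb EI}{100}+CK^{2/3}V^{1/3},\\
600\,\delta^2V\,\mathbb EP&\le12600\,a\delta V\le\frac{\gamma V}{12}.
\end{aligned}$$
Substituting into (6) gives
$$\mathbb E[V-F_T\mid\text{pools}]\le\frac Ve-\frac{\gamma V}{12}+CK^{2/3}V^{1/3}.$$
If $V=0$ or $\sigma>1$, this holds trivially, because then $V\le CK^{2/3}V^{1/3}$. Average over the pools and use $\mathbb EV^{1/3}\le\mathrm{OPT}^{1/3}$. ∎

By Young's inequality, $CK^{2/3}x^{1/3}\le cx/(2\sqrt K)+C'K^{5/4}$ for all $x\ge0$. Combining this with Lemma 3, with $\varepsilon$ a small multiple of $K^{-1/2}$, gives bounds that do not involve $T$.

**Corollary 1.** *Algorithm 1 satisfies*
$$\mathbb EF_T\ge\Big(1-\frac1e+\frac c{\sqrt K}\Big)\mathrm{OPT}-CK^{5/4}$$
*and*
$$\mathbb EF_T\ge\Big(1-\frac1e+\frac c{\sqrt K}\Big)\mathrm{OPT}^{\rm pr}-CK^{3/2}\log K .$$

## 5. Lower Bounds

We now show that both correction terms in Theorem 1 are necessary. As in the oracle lower bound of Nemhauser and Wolsey (1978), a direction of linear growth is hidden among directions of exponential saturation. In our construction the bad sources also deteriorate slightly near the end of the episode, when it is too late to search for the good one. These bounds concern the full submodular class, and we make no claim that they hold for subclasses such as coverage functions.

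### 5.1 Both correction terms are necessary

**Theorem 2.** *Let $d$ be an integer with $K\le d\le T/2$. For every learner there is an instance with $d/2\le\mathrm{OPT}\le d$ and*
$$\mathbb EF_T\le\Big(1-\frac1e+\frac C{\sqrt K}\Big)\mathrm{OPT}-c\,K^{2/3}\mathrm{OPT}^{1/3}.$$

*Proof.* Put $\kappa=2^{-16}$. If $K<\kappa^{-2}$, take an additive utility with identical Bernoulli$(d/T)$ sources and choose $C$ large. From now on, assume that $K\ge\kappa^{-2}$.

*The instances.* Set
$$p=\frac dT,\quad q=1-\frac1d,\quad L=\Big\lceil\frac d{\sqrt K}\Big\rceil,\quad\varepsilon=\Big(\frac{\kappa K}d\Big)^{1/3},\quad\Xi=\varepsilon^2d .$$
Note that $\varepsilon<1/4$ and $\Xi\ge\varepsilon^3d=\kappa K\ge2$. Choose $i^*$ uniformly from $[K]$. Independently, choose $B$ uniformly from the integers in $(\varepsilon d-3\Xi,\ \varepsilon d-2\Xi]$, of which there are at least $\Xi/2$.

In each round, independently of the past, nature draws a *mark*. The mark is blank, sturdy or fragile, with probabilities $1-p$, $p(1-\varepsilon)$ and $p\varepsilon$. A source other than $i^*$ returns the mark as its outcome. Source $i^*$ returns a blank outcome if the mark is blank, and a *good* outcome otherwise.

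For a multiset with $n_s$ sturdy, $n_f$ fragile and $n_g$ good outcomes, define
$$f=d\big(1-q^{\,n_s+\min\{n_f,B\}}\varphi(n_g)\big),\qquad
\varphi(j)=\begin{cases}q^j,&j\le L,\\ q^L\big(1-(j-L)/d\big)^+,&j>L.\end{cases}$$
The three factors in the product are nonnegative, nonincreasing and convex functions of separate counts, with decrements at most $1/d$. Hence $f$ is admissible.

Using only source $i^*$ earns at least $d-\mathbb E(L+d-n_g)^+\ge d-L-\sqrt d$. Therefore
$$d\big(1-3/\sqrt K\big)\le\mathrm{OPT}\le d. \tag{8}$$

*The learner's utility.* Let $\eta$ be the probability that $n_g$ reaches $L$. Let $\eta_0$ be the probability that it does so by round $(1-4\varepsilon)T$. At the end of the episode, put
$$n=n_s+\min\{n_f,B\}+n_g,\qquad x=(n_g-L)^+/d,\qquad w=\mathbb E(n_f-B)^+ .$$
Since $\varphi(n_g)q^{-n_g}\ge(1-x)^+e^x\ge(1-x^2)^+$, we have
$$d-F_T\ge dq^n-d\min\{1,x^2\}.$$
Also $\mathbb En=d-w$, so Jensen's inequality gives
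$$d\,\mathbb Eq^n\ge dq^d(1+w/d)\ge(d-1)/e+w/4 .$$
Furthermore, $w\ge\mathbb En_f-\mathbb EB\ge2\Xi-\varepsilon\,\mathbb En_g$.

Given the round in which $n_g$ reaches $L$, the number of later nonblank marks is binomial. Its mean is at most $d$, and at most $4\varepsilon d$ if that round is after $(1-4\varepsilon)T$. Hence
$$\mathbb En_g\le L+d\eta_0+4\varepsilon d\,\eta,\qquad d\,\mathbb E\min\{1,x^2\}\le d\eta_0+20\,\Xi\eta .$$
Combining these estimates,
$$\mathbb EF_T\le(1-1/e)d+1+L+2d\eta_0-\Xi/2+21\,\Xi\eta. \tag{9}$$

*Reduction to binary feedback.* Until $n_g$ reaches $L$, each observed gain is either $0$ or $q^j$, where $j$ is the number of earlier nonzero gains. We may therefore compute $\eta$ and $\eta_0$ in an experiment that gives feedback of this form throughout.

Call that experiment $\mathsf Q_i$ when $i^*=i$. Every nonblank mark yields a nonzero gain, except for fragile marks at sources other than $i$ after a *trigger*. The trigger is the $B$th fragile mark at a source other than $i$.

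Define $\mathsf P_i$ in the same way, but with the trigger at the round $\zeta$ of the $B$th fragile mark overall. Define $\mathsf P_0$ like $\mathsf P_i$, with no source exempt. Let $A_i$ be the event that source $i$ yields $L$ nonzero gains. In any one experiment, the expected number of the events $A_i$ that occur is at most $d/L\le\sqrt K$.

*Bounding $\eta_0$.* Up to round $\zeta$, every $\mathsf Q_i$ agrees with the experiment that has no trigger, which does not depend on $i$. By Chebyshev's inequality,
$$\mathbb P\big(\zeta\le(1-4\varepsilon)T\big)\le\varepsilon d/\Xi^2=1/(\kappa K)\le1/\sqrt K .$$
Thus $\eta_0\le2/\sqrt K$.

*Bounding $\eta$.* Fix the marks and the learner's coins, and list the fragile marks of the run with no trigger. Pad the list after round $T$ with marks that belong to no source. Under $\mathsf P_i$ and $\mathsf Q_i$, the trajectory is the same function of the position of the trigger in this list.

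Under $\mathsf P_i$ the position is $B$. Under $\mathsf Q_i$ it is an increasing function of $B$ that is at least $B$. Let $Z_i$ count the marks at source $i$ among the first $\lfloor\varepsilon d-2\Xi\rfloor$ in the list. Under $\mathsf Q_i$, at most $Z_i$ values of $B$ give a position outside the range of $B$. The two laws therefore differ by at most $2Z_i/\Xi$ in total variation. Since $\sum_iZ_i\le\varepsilon d$, the average over $i$ is at most $2/(\varepsilon K)$.

To compare $\mathsf P_0$ with $\mathsf P_i$, add $\zeta$ and all marks up to $\zeta$ to the transcript. The experiments differ only on draws from source $i$ after $\zeta$. Each such draw contributes the divergence of Bernoulli$(p(1-\varepsilon))$ from Bernoulli$(p)$, which is at most $2p\varepsilon^2$. The expected number of fragile marks after $\zeta$ is
$$p\varepsilon\,\mathbb E(T-\zeta)^+\le3\Xi+\sqrt{\varepsilon d}\le4\Xi .$$
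Hence $\sum_i\mathrm{KL}(\mathsf P_0\|\mathsf P_i)\le8\varepsilon\Xi=8\kappa K$. By Pinsker's inequality, the average total variation distance is at most $2\sqrt\kappa=1/128$. Altogether,
$$\eta\le\frac1{\sqrt K}+\frac1{128}+\frac2{\varepsilon K}.$$

Substituting into (9) gives
$$\mathbb EF_T\le(1-1/e)d+Cd/\sqrt K-\Xi/4 .$$
Some fixed pair $(i^*,B)$ satisfies this bound. Since $\Xi=(\kappa K)^{2/3}d^{1/3}$, the theorem follows from (8). ∎

### 5.2 Knowing the utility does not remove the barrier

**Theorem 3.** *For all $K$ and $T$ there is a utility $f$ with the following property. For every learner that knows $f$ and sees each outcome, there are distributions with $\mathrm{OPT}\ge T-1$ and*
$$\mathbb EF_T\le\big(1-1/e+2/\sqrt K\big)T+2 .$$

*Proof.* Let $\mathbb F$ be a finite field with at least $T^2$ elements. An outcome is a pair $(i,v)$ with $v\in\mathbb F^T$. Let $r_i$ be the rank of the vectors held with label $i$, and put
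$$f=T\Big(1-\prod_i(1-r_i/T)\Big).$$
The gain from $(i,v)$ is $\prod_{j\ne i}(1-r_j/T)$ if $v$ raises $r_i$, and zero otherwise. Thus $f$ is admissible.

Source $i$ returns label $i$ and a uniform vector from a subspace $U_i$. For a uniformly random $i^*$, let $U_{i^*}=\mathbb F^T$. Let the other subspaces be independent and uniformly random of dimension $L=\lceil T/\sqrt K\rceil$.

Modify the experiment so that each draw from source $i$ is conditioned to raise $r_i$ whenever $r_i<\dim U_i$. The two experiments can be coupled to disagree with probability at most $T/|\mathbb F|$, so expected utilities differ by at most one. In particular, $\mathrm{OPT}\ge T-1$.

In the modified experiment, the first $L$ draws from any source form a uniformly random linearly independent tuple, whether or not the source is $i^*$. The probability of drawing $L$ times from $i^*$ is therefore the same as if all subspaces had dimension $L$. It is at most $T/(LK)\le1/\sqrt K$.

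If this does not happen, then every $r_i\le L$, and $\sum_ir_i\le T$. Concavity of $\ln(1-x)$ gives
$$\prod_i(1-r_i/T)\ge(1-L/T)^{T/L}\ge(1-L/T)/e .$$
Thus $\mathbb EF_T\le(1-1/e)T+L+T/\sqrt K+1$ on average over the instances, and hence for some instance. ∎

### 5.3 The minimax ratio and regret

**Theorem 4.** *For all $K\ge2$ and $T\ge1$,*
$$\alpha_K=1-\frac1e+\Theta\Big(\frac1{\sqrt K}\Big),\qquad\mathcal R_{1-1/e}(K,T)=\Theta\big(\min\{T,\ K^{2/3}T^{1/3},\ K^{5/4}\}\big).$$
*The first statement also holds against the optimal adaptive policy or the prophet, and for learners that know $f$ and see the outcomes.*

*Proof.* The claims about the ratio follow from Corollary 1 and Theorem 3. The upper bound on the regret follows from Theorem 1, Corollary 1 and $\mathrm{OPT}\le T$.

For the lower bound, suppose first that $T\ge2K$ and that $K$ exceeds a large absolute constant. Apply Theorem 2 with $d=\lfloor\min\{T/2,\,c_0K^{7/4}\}\rfloor\ge K$. For a small enough absolute constant $c_0$, the term $C\,\mathrm{OPT}/\sqrt K$ is at most half of $cK^{2/3}\mathrm{OPT}^{1/3}$. This gives the stated order.

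In the remaining cases it suffices to prove a bound of order $\min\{T,K\}$. Take an additive utility. A uniformly random source pays $1$ with probability $p=\min\{T,K\}/(10T)$, and all other payments are zero. Then $\mathrm{OPT}=pT$. By comparison with the run in which every payment is zero, the learner receives a payment with probability at most $pT/K$. Hence
$$\mathbb EF_T\le\frac{pT}K(1+pT)\le0.6\,\mathrm{OPT}.$$
Since $0.6<1-1/e$, the regret is at least $c\min\{T,K\}$. ∎
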